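# Subspace Embeddings for Deep Convolutional Neural Kernels in Time Linear in the Number of Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional neural kernels with pooling are among the most accurate kernels for images, but evaluating one entry takes time quadratic in the number of pixels $P$. Known sketches run in time linear in $P$ and guarantee only entrywise error. Known subspace embeddings for neural kernels concern fully connected networks, and at general depth they require a smooth homogeneous dual activation and have cost exponential in the depth. We give an oblivious subspace embedding for the ReLU Convolutional Neural Tangent Kernel (CNTK) with global average pooling. Its target dimension is $\widetilde O(s_\lambda/\varepsilon^2)$, where $s_\lambda$ is the statistical dimension of the kernel matrix. Its expected time per image is $P s_\lambda$ times a polynomial in the depth, filter size, number of channels, $1/\varepsilon$ and logarithmic terms. The images are arbitrary. The main step shows that this non-smooth kernel is spectrally equivalent to one whose feature map is a short arithmetic program of low degree. We also obtain subspace embeddings for smooth non-homogeneous activations, such as GeLU and tanh, in networks with biases and intermediate pooling.

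## 1 Introduction

An infinitely wide network is described by two kernels: the Neural Network Gaussian Process (NNGP) kernel [9] and the Neural Tangent Kernel (NTK) [8]. On images, convolution and pooling greatly improve their accuracy [2]. Pooling also makes them expensive. It couples every pixel of one image with every pixel of the other, so the exact recursion takes $\Omega(n^2P^2)$ time on $n$ images of $P$ pixels.

The usual remedy is a random feature map $\psi$ into $\mathbb R^m$. Let $\mathbf K$ be the kernel matrix and $Z=[\psi(x_1),\dots,\psi(x_n)]$. The guarantee that transfers to ridge regression and kernel PCA [3, 13] is the *subspace embedding* property
$$
(1-\varepsilon)(\mathbf K+\lambda I)\preceq Z^\top Z+\lambda I\preceq(1+\varepsilon)(\mathbf K+\lambda I).\tag{1}
$$
The goal is a dimension $m$ close to the statistical dimension $s_\lambda=\operatorname{tr}\mathbf K(\mathbf K+\lambda I)^{-1}$, with a map that is *oblivious*, meaning that it is drawn without looking at the data.

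Han, Zandieh, Lee, Novak, Xiao and Karbasi [6] pursued this goal for general activations, and two gaps remain. First, their CNTK sketch, like the earlier one for ReLU [17], has only an entrywise guarantee. Deducing (1) from it costs a polynomial in $\operatorname{tr}\mathbf K/\lambda$, which can be arbitrarily larger than $s_\lambda$. Second, their subspace embedding for fully connected networks is exponential in the depth and needs a homogeneous dual activation with a rapidly convergent Taylor series. This excludes ReLU, GeLU and tanh.

In this work we address both gaps. Our contributions are as follows.

- **ReLU CNTK with pooling (Theorem 3).** We obtain (1) in time linear in $n$, $P$ and $s_\lambda$, up to logarithms, and polynomial in the depth $L$. This is our main result. To our knowledge no such bound was known even at constant depth.
- **Smooth activations (Theorem 2).** We obtain (1) without homogeneity, for architectures that may contain biases, strides, average pooling or graph aggregation. The cost is polynomial in $L$ and in a parameter that measures gradient explosion.
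- **A sketch for arithmetic programs (Theorem 1).** Both results use one linear sketch, which can be applied quickly to any feature vector built from sums and tensor products with shared subexpressions.

### 1.1 Related Work

Table 1 compares the known ways to obtain (1) for the CNTK. For fully connected networks, spectral guarantees appear in [6, 16, 17].

| Method | Activation | Oblivious | Time to obtain (1) |
|---|---|---|---|
| Exact recursion [2] | any | no | at least $n^2P^2$ |
| Recursive Nyström [13] | any | no | $nP^2s_\lambda+ns_\lambda^2$ |
| Entrywise sketches [6, 17] | homogeneous | yes | $nP\operatorname{poly}(\operatorname{tr}\mathbf K/\lambda)$ |
| Theorems 2 and 3 | smooth, or ReLU | yes | $nPs_\lambda$ |

*Table 1: CNTK with global average pooling. Logarithms and polynomial factors in $1/\varepsilon$ and in the network parameters are omitted.*

Theorem 1 extends PolySketch of Ahle et al. [1] and uses their TensorSRHT and their step-by-step analysis. Sketches for tensor networks of a fixed shape are given in [11, 12]. Indexing subexpressions by intervals of leaves is a standard device from context-free parsing and noncommutative circuits [7].

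Reading a deep kernel as a branching process is due to Daniely et al. [5], who used it for entrywise approximation, and was developed by Liang and Tran-Bach [10]. Replacing the small jumps of a process by their mean is classical. The new point here is that this replacement can be made in the positive semidefinite order, with a loss polynomial in the depth.

## 2 Preliminaries

**Notations.** We write PSD for positive semidefinite, $\odot$ for the entrywise product, and $C$ for absolute constants. Throughout, $\varepsilon,\delta\in(0,1)$ and $\lambda>0$. An oblivious map may depend on scalar parameters, including $n$ and a bound $s\ge\max(1,s_\lambda)$.

**Neural kernels.** An input is a matrix $x\in\mathbb R^{P\times c}$ with one row per pixel. Each layer $h=0,\dots,L$ has a bias $\beta_h$, a weight $\omega_h\in[0,1]$, and matrices $M_{h,a}$ that map its input positions to its output positions. Layer $L$ has one output position. For inputs $x,y$, start from $\Gamma^{(0)}=xy^\top$ and set
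$$
K^{(h)}=\beta_h^2\mathbf 1\mathbf 1^\top+\sum_aM_{h,a}\Gamma^{(h)}M_{h,a}^\top,\qquad
\Theta^{(h)}=\omega_hK^{(h)}+\sum_aM_{h,a}\big(\dot\Gamma^{(h)}\odot\Theta^{(h-1)}\big)M_{h,a}^\top .
$$
The last sum is absent for $h=0$.

Let $\sigma_j(r)$ be the coefficients of $t\mapsto\sigma(rt)$ in the orthonormal Hermite basis. Put $r^2=K^{(h)}_{ii}(x,x)$, $r'^2=K^{(h)}_{i'i'}(y,y)$ and $t=K^{(h)}_{ii'}(x,y)/(rr')$. The dual kernels of $\sigma$ and of its derivative are [6]
$$
\Gamma^{(h+1)}_{ii'}=\sum_{j\ge0}\sigma_j(r)\sigma_j(r')\,t^j,\qquad
\dot\Gamma^{(h+1)}_{ii'}=\sum_{j\ge1}\frac{j\,\sigma_j(r)\sigma_j(r')}{rr'}\,t^{j-1}.\tag{2}
$$
The matrix $\mathbf K$ has entries $\Theta^{(L)}(x_i,x_j)$. Taking every $\omega_h=1$ gives the NTK. Taking $\omega_L=1$ and the other weights zero gives the NNGP kernel.

**ReLU CNTK with global average pooling.** Here there are no biases. For $h<L$, the $M_{h,a}$ are $q^{-1}$ times the zero-padded shifts of a $q\times q$ filter, with $q$ odd. The last layer has the single matrix $P^{-1}\mathbf 1^\top$. For $\sigma(t)=\sqrt2\max(t,0)$, the series in (2) equal $rr'\kappa(t)$ and $\dot\kappa(t)$, where $\dot\kappa$ is the derivative of the arc-cosine kernel [4]
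$$
\kappa(t)=\sum_ja_jt^j=\frac1\pi+\frac t2+\frac1\pi\sum_{k\ge0}\binom{2k}k\frac{4^{-k}\,t^{2k+2}}{(2k+1)(2k+2)}.\tag{3}
$$
We have $\kappa(1)=\dot\kappa(1)=1$ and $0\le\kappa\le1/\pi$ on $[-1,0]$. Along even $j$, the product $j^{5/2}a_j$ tends to a positive constant. The CNTK studied in [6] is the case $\omega_0=\omega_L=0$, with the other weights equal to one.

**Model of computation.** We count real arithmetic operations, elementary functions, rounding and table lookups. The coefficients $\sigma_j(r)$, and the sums of $\sigma_j(r)^2$ and $j\sigma_j(r)^2$ over intervals of $j$, are available at unit cost.

## 3 Sketching Feature Maps Given by Programs

Let $\mathcal F$ be the real Hilbert space whose orthonormal basis is the set of ordered binary trees with leaves labelled by letters of a countable alphabet. Write $e_a$ for a single leaf. Let $\star$ be the bilinear operation that joins two trees under a new root, so that
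$$\langle f\star g,f'\star g'\rangle=\langle f,f'\rangle\langle g,g'\rangle .$$
Products of kernels correspond to $\star$. Sums of kernels correspond to *tagged sums* $\sum_ae_a\star f_a$. Pooling corresponds to ordinary linear combinations.

The *degree* of a tree is its number of leaves. Let $f_k$ be the degree-$k$ part of $f$, and for $z\ge1$ let $\|f\|_z^2=\sum_kz^k\|f_k\|^2$. Then
$$
\|f\star g\|_z=\|f\|_z\|g\|_z,\qquad\|f-f_{\le D}\|^2\le z^{-D}\|f\|_z^2 .\tag{4}
$$
A *program of length $W$* is a list of $W$ vectors. Each is a leaf, a linear combination of two earlier vectors, or a $\star$-product of two earlier vectors. The program computes its last vector.

> **Algorithm 1: Sketch of a program.** The base transforms are defined in Appendix A and drawn independently.
>
> 1. For $i\le D$, draw a sign matrix $S_i$ with $m_0$ rows and one column per letter. A column is generated when first needed.
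> 2. For $i\le k<j\le D$, draw a TensorSRHT $S_{ikj}:\mathbb R^{m_0}\otimes\mathbb R^{m_0}\to\mathbb R^{m_0}$.
> 3. For each vector of the program and all $1\le i\le j\le D$, compute its image under the linear map $Q_{ij}$. Here $Q_{ii}e_a=S_ie_a$, $Q_{ij}e_a=0$ for $i<j$, and
> $$Q_{ij}(f\star g)=\sum_{k=i}^{j-1}S_{ikj}\big(Q_{ik}f\otimes Q_{k+1,j}\,g\big).$$
> 4. For the last vector $f$, return $Qf=S\bigoplus_{j\le D}Q_{1j}f$, where $S$ is an SRHT with $m$ rows.

**Theorem 1.** *Let $f^1,\dots,f^n$ be computed by programs, and let $G$ be the Gram matrix of the vectors $f^i_{\le D}$. Let $s\ge\max(1,s_\lambda(G))$ and $\iota=\log\frac{2nD}{\varepsilon\delta}$. For suitable $m_0=O(D^5s\varepsilon^{-2}\iota^3)$ and $m=O(s\varepsilon^{-2}\iota^2)$, the matrix $Z=[Qf^1,\dots,Qf^n]$ satisfies (1) for $G$ with probability at least $1-\delta$. A program of length $W$ is sketched in time $O(WD^8s\varepsilon^{-2}\iota^4)$.*

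The proof is in Appendix A. The theorem reduces our task to finding feature maps of the following kind.

**Definition 1.** A *$(D,W)$-model* of $\mathbf K$ assigns to each input $x$ a program for a vector $\Phi(x)$, written down from $x$ alone in time $W$. The Gram matrix $G$ of the vectors $\Phi(x_i)_{\le D}$ must satisfy
$$
e^{-\varepsilon/4}\mathbf K-\tfrac{\varepsilon\lambda}{4n}I\preceq G\preceq e^{\varepsilon/4}\mathbf K+\tfrac{\varepsilon\lambda}{4n}I .
$$

For a model we have $s_\lambda(G)\le2s_\lambda(\mathbf K)+1$. Theorem 1 with parameters $3s$ and $\varepsilon/4$ therefore shows that $\psi=Q\Phi$ satisfies (1).

## 4 Neural Kernels for Smooth Activations

Let $\mathsf{size}$ be $Pc$ plus the total number of positions and of nonzero entries in the matrices $M_{h,a}$. Evaluating all kernels at $(x,x)$, define
$$
w^{(h)}_i=K^{(h)}_{ii}+\sum_a\Big(\sum_{i'}|M_{h,a}(i,i')|\sqrt{\Gamma^{(h)}_{i'i'}+\dot\Gamma^{(h)}_{i'i'}w^{(h-1)}_{i'}}\Big)^2 ,
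$$
where the term with $w^{(-1)}$ is absent. Let $\chi$ bound $w_i^{(h)}/K^{(h)}_{ii}$ over the data, all positions and all $h<L$.

**Theorem 2 (Smooth activations).** *Let $R\ge2$. Suppose that $K^{(h)}_{ii}$, $\Gamma^{(h)}_{ii}$, $\dot\Gamma^{(h)}_{ii}$ and $\sum_a(\sum_{i'}|M_{h,a}(i,i')|)^2$ are at most $R$ on the data, and that $K^{(h)}_{ii}\ge1/R$ for $h<L$. Let $p\ge1$ satisfy*
$$
p\sum_{j>p}j\,\sigma_j(r)^2\le\frac{\varepsilon\lambda}{nR^{CL}}\tag{5}
$$
*for every $r$ occurring in (2), and put $\Lambda=nR(2+1/\lambda)/(\varepsilon\delta)$. Given the variances $K^{(h)}_{ii}(x,x)$ for $h<L$, there is a model of $\mathbf K$ with $D=O(L^2p\chi\log\Lambda)$ and $W=O(p\cdot\mathsf{size})$. Hence an oblivious map satisfies (1) with probability $1-\delta$, and its time per input is*
$$\mathsf{size}\cdot s\,\varepsilon^{-2}\cdot\operatorname{poly}(L,p,\chi,\log\Lambda).$$

The proof is in Appendix B. We now explain the three quantities in the statement.

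*The degree $p$.* Suppose $\sigma$ is analytic with at most linear growth in a strip around the real axis. This holds for GeLU, erf, sin, tanh, softplus and SiLU. For standard normal $g$,
$$\sum_jj(j-1)\cdots(j-k+1)\,\sigma_j(r)^2=r^{2k}\,\mathbb E\,\sigma^{(k)}(rg)^2 .$$
Cauchy's estimate, with $k$ a small multiple of $\sqrt j/(1+r)$, gives $\sigma_j(r)^2=O(1+r^2)\,e^{-\Omega(\sqrt j/(1+r))}$. So $p=O((1+r_{\max})^2L^2\log^2\Lambda)$ suffices. The proof uses only (2), so it also covers the normalized Gaussian kernel of [6].

*The variances.* Suppose there is no pooling before the last layer, so each row of $M_{h,a}$ has at most one nonzero entry for $h<L$. Then the variances take $O(\mathsf{size})$ time. Otherwise they require one exact evaluation on the pair $(x,x)$ for each input.

*The parameter $\chi$.* Without intermediate pooling, $\chi$ can be taken to be twice the largest ratio of an NTK variance to the corresponding NNGP variance. For bias-free homogeneous kernels with $\kappa(1)=\dot\kappa(1)=1$, this is $2L$. With pooling, suppose that gradients do not explode, in the sense that $\dot\Gamma^{(h)}_{jj}\sum_a(\sum_{i'}|M_{h,a}(i,i')|)^2\le1$ for all $i,j$. Then $\chi\le2LR^3$.

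## 5 The CNTK for ReLU

No $p$ satisfies (5) for ReLU, and truncating (3) to a given accuracy needs a degree polynomial in the inverse accuracy. Nevertheless a model of low degree exists.

**Theorem 3 (ReLU CNTK embedding).** *Let $\mathbf K$ be the depth-$L$ ReLU CNTK matrix with global average pooling, for any weights $\omega_h\in[0,1]$. Let the $n$ images have $P$ pixels, each a vector in $\mathbb R^c$ of norm at most $R$, where $R\ge1$. Put*
$$\Lambda=\frac{nPLqcR\,(2+1/\lambda)}{\varepsilon\delta}.$$
*There is an oblivious map into dimension $m=O(s\varepsilon^{-2}\log^2\Lambda)$ that satisfies (1) with probability at least $1-\delta$. Its expected time per image is*
$$P\cdot s\cdot\operatorname{poly}(L,q,c,1/\varepsilon,\log\Lambda).$$

The proof is in Appendix C. It views the $a_j$ as an offspring distribution, so that a power $T^j$ of a normalized layer kernel is a population of $j$ particles. There are three steps.

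1. A small relative change in a large exponent changes $T^j$ little in the PSD order. The sensitivity is polynomial in the depth.
2. When many particles cross a ReLU, their total offspring is concentrated, apart from rare large families. By the first step, the ReLU can then be replaced by the identity plus those families. A population that reaches the pixels in this way becomes a Gaussian kernel on a patch, which has a short program at every bandwidth.
3. The particles that must still be followed individually form a branching process of polynomial total size. This bounds the degree.

As an example, take $n=2$. We obtain the squared CNTK distance between two images up to a factor $1\pm\varepsilon$ and an additive $2\varepsilon\lambda$, in time nearly linear in $P$ and polylogarithmic in $1/\lambda$. For general $n$, ridge regression on the features takes a further $O(nm^2)$ time.

## 6 Discussion

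Deep convolutional kernels with pooling have oblivious subspace embeddings that run in time linear in the number of pixels. For $\varepsilon\le1/2$, any embedding needs as many coordinates as $\mathbf K$ has eigenvalues above $\lambda$, so the linear dependence of $m$ on $s_\lambda$ cannot be improved in general.

The results are theoretical. The polynomial in Theorem 3 has a very high degree, and we make no claim about practical speed. Two questions remain open. The first is ReLU with intermediate pooling, as in the Myrtle networks used in [6]. The second is whether the product $Ps_\lambda$ can be replaced by a sum. The fully connected embedding of [6] has such an additive dependence on the input size, which Theorem 2 does not recover.

## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.

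[2] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.

[3] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML 2017.

[4] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[5] A. Daniely, R. Frostig, V. Gupta, Y. Singer. Random features for compositional kernels. arXiv:1703.07872.

[6] I. Han, A. Zandieh, J. Lee, R. Novak, L. Xiao, A. Karbasi. Fast neural kernel embeddings for general activations. arXiv:2209.04121.

[7] P. Hrubeš, A. Wigderson, A. Yehudayoff. Non-commutative circuits and the sum-of-squares problem. J. Amer. Math. Soc., 2011.

[8] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[9] J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, J. Sohl-Dickstein. Deep neural networks as Gaussian processes. ICLR 2018.

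[10] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

[11] L. Ma, E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. arXiv:2205.13163.

[12] A. Mahankali, D. Woodruff, Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.

[13] C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS 2017.

[14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[15] J. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571.

[16] D. Woodruff, A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. ICML 2022.

[17] A. Zandieh, I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS 2021.

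## Appendix A. Sketching Preliminaries and Proof of Theorem 1

A base transform with $m$ rows has rows $m^{-1/2}g_l^\top$. We pad dimensions to powers of two.

- In a *sign matrix*, all entries of the $g_l$ are independent signs.
- In an *SRHT*, the $g_l$ are independent uniform rows of $HE$. Here $H$ is the $\pm1$ Hadamard matrix and $E$ is a random diagonal sign matrix.
- In a *TensorSRHT* [1], $g_l$ is the tensor product of such rows from two independent matrices $HE$ and $HE'$. We multiply each $g_l$ by a further independent sign. The transform can be applied to $u\otimes v\in\mathbb R^m\otimes\mathbb R^m$ in time $O(m\log m)$.

We use two standard facts. A Hilbert-space-valued polynomial $Y$ of degree at most two in independent signs satisfies $\|Y\|_{L^t}\le(t-1)\|Y\|_{L^2}$ for $t\ge2$, with $\sqrt{t-1}$ in degree one [14]. Also, consider i.i.d. PSD $n\times n$ matrices of norm at most $\beta$ whose mean has norm at most $2$. The average of $C\beta\varepsilon^{-2}\log(2n/\delta)$ of them is within $\varepsilon$ of the mean with probability $1-\delta$ [15].

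**Lemma 1.** *Let $U$ have $n$ columns in $\mathcal K\otimes\mathcal V$, with $\|U\|^2\le2$, $\|U\|_F^2\le\mu$ and $\mu\ge1$. With probability $1-\delta$,*
$$\|U^\top(I\otimes S^\top S)U-U^\top U\|\le\varepsilon$$
*in each of the following cases.*

*(a) $S$ is a sign matrix, or $\mathcal V$ is an orthogonal sum of at most $D$ copies of $\mathbb R^m\otimes\mathbb R^m$ and $S$ adds independent TensorSRHTs of the summands. Also $m\ge CD\mu\varepsilon^{-2}\log^3\frac{2nD\mu}{\varepsilon\delta}$.*

*(b) $S$ is an SRHT and $m\ge C\mu\varepsilon^{-2}\log^2(2n\dim\mathcal V/\delta)$.*

*Proof.* Put $Y_l=(I\otimes g_l^\top)U$. Given the diagonal sign matrices, the $g_l$ are i.i.d. with $\mathbb E g_lg_l^\top=I$. The extra signs remove the cross terms between summands. Hence $\mathbb EY_l^\top Y_l=U^\top U$.

Apply the moment bound to every possible Hadamard row, or pair of rows, and take a union bound. With probability $1-\delta/2$, every possible value of $\|Y_l\|_F^2$ is at most $CD\mu\log^2(2mD/\delta)$ for the TensorSRHTs, and at most $C\mu\log(2\dim\mathcal V/\delta)$ for the SRHT.

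For a sign matrix, replace $Y_l$ by zero if $\|Y_l\|_F^2>C\mu\log\frac{2m\mu}{\varepsilon\delta}$. With probability $1-\delta/2$ no row is affected, and the mean moves by at most $\varepsilon/2$. In all cases the matrix concentration bound finishes the proof. ∎

**Proof of Theorem 1.** We may assume $s\le n$. Let $U=[f^1_{\le D},\dots,f^n_{\le D}](G+\lambda I)^{-1/2}$, so $\|U\|\le1$ and $\|U\|_F^2\le s$. It suffices to show that applying $Q$ changes $U^\top U$ by at most $\varepsilon$ in norm.

Number the leaves of each tree from left to right, and label each vertex by the interval of leaves below it. *An interval occurs at most once in any tree.* Process the intervals in order of increasing length. At each stage, prune the trees at their maximal processed vertices. The current vectors lie in an orthogonal sum, over the pruned shapes, of tensor products. Each has one factor $\mathbb R^{m_0}$ per processed vertex and one letter space per unprocessed leaf.

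When $[i,j]$ with $i<j$ is processed, its two children have already been processed. Group the shapes containing $[i,j]$ by their part outside that vertex. They span a space $\mathcal K\otimes\bigoplus_{k=i}^{j-1}(\mathbb R^{m_0}\otimes\mathbb R^{m_0})$. Apply $I\otimes[S_{ikj}]_k$ there, and the identity on all other shapes. The two images are orthogonal. Treat $[i,i]$ in the same way using $S_i$. By induction on trees, the composition of all steps is $\bigoplus_jQ_{1j}$.

Each of the at most $D^2$ steps uses fresh randomness. Apply Lemma 1(a), with accuracy $\varepsilon/(4D^2)$ and failure probability $\delta/(4D^2)$, to the affected part of the current matrix. Apply it also to that part rearranged as a single unit column. The first application keeps the total change in $U^\top U$ below $\varepsilon/4$. The second keeps the squared Frobenius norm below $2s$. Lemma 1(b) handles the final SRHT.

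Each program instruction costs $O(D^3m_0\log m_0)$, which gives the runtime. ∎

## Appendix B. Proof of Theorem 2

Write $E_j(f)=(\cdots((e_j\star f)\star f)\cdots)\star f$, with $j$ copies of $f$. For different $j$ these vectors are orthogonal. Let $\gamma^{(0)}_i=\sum_lx_{il}e_l$. With $r^2=K^{(h)}_{ii}(x,x)$ and indices $a\ge1$, define
$$
\begin{aligned}
\phi^{(h)}_i&=\beta_he_0+\sum_ae_a\star\sum_{i'}M_{h,a}(i,i')\,\gamma^{(h)}_{i'},\\
\gamma^{(h+1)}_i&=\sum_{j\ge0}\sigma_j(r)\,E_j(\phi^{(h)}_i/r),\qquad
\dot\gamma^{(h+1)}_i=\sum_{j\ge1}\frac{\sqrt j\,\sigma_j(r)}r\,E_{j-1}(\phi^{(h)}_i/r),\\
\theta^{(h)}_i&=\sqrt{\omega_h}\,e_0\star\phi^{(h)}_i+\sum_ae_a\star\sum_{i'}M_{h,a}(i,i')\,\big(\dot\gamma^{(h)}_{i'}\star\theta^{(h-1)}_{i'}\big).
\end{aligned}
$$
These are feature maps for $K$, $\Gamma$, $\dot\Gamma$ and $\Theta$. A tilde denotes the same recursion with both series cut at $j\le p$, using the exact values of $r$. Set $\Phi(x)=\tilde\theta^{(L)}$. Its program has length $O(p\cdot\mathsf{size})$ once the powers of each $\tilde\phi$ are shared. To share them, we may equivalently take $E_j(f)=e_j\star f^{\star j}$ for $j\ge1$, which has the same inner products and degrees.

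**Truncating the series.** By induction, each truncated vector is a coordinate projection of the exact one, and the projection does not depend on the input or position. Call the difference of their squared norms the *loss*. Let $\eta_0$ be the largest value of the sum in (5).

Suppose $\tilde\phi^{(h)}_i$ has loss $\nu$. Since $1-(1-u)^j\le ju$, the loss of $\tilde\gamma^{(h+1)}_i$ is at most $\eta_0+R\nu$. Likewise, the loss of the truncated $\dot\gamma^{(h+1)}_i$ is at most $R\eta_0+pR^2\nu$. A linear layer multiplies the largest loss by at most $R$.

Thus all $\tilde\phi$ have loss at most $R^{O(L)}\eta_0$. Since $\|\theta^{(h)}_i\|^2\le R^{O(L)}$, the loss of $\Phi(x)$ is at most $pR^{O(L)}\eta_0\le\varepsilon\lambda/(8n)$.

**Bounding the degree.** Put $z=1+1/(CLp\chi)$ and $\Delta(f)=\|f\|_z^2-\|f\|^2$. The square root of $\Delta$ is a Hilbert seminorm. We claim that for $h<L$,
$$\Delta(\tilde\phi^{(h)}_i)\le(z-1)(1+1/L)^{h+1}w^{(h)}_i .$$
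We have $\Delta(\gamma_i^{(0)})=(z-1)\Gamma^{(0)}_{ii}$. Writing $\Delta=\Delta(\tilde\phi_i^{(h)})$, the triangle inequality and the mean value theorem give
$$
\begin{aligned}
\Delta&\le(z-1)K^{(h)}_{ii}+z\sum_a\Big(\sum_{i'}|M_{h,a}(i,i')|\sqrt{\Delta(\tilde\gamma^{(h)}_{i'})}\Big)^2,\\
\Delta(\tilde\gamma^{(h+1)}_i)&\le(z-1)\Gamma^{(h+1)}_{ii}+z\,(1+\Delta/r^2)^p\,\dot\Gamma^{(h+1)}_{ii}\,\Delta .
\end{aligned}
$$
The first inequality proves the claim for $h=0$. The claim at level $h$ gives $\Delta/r^2\le e(z-1)\chi$, so $z^2(1+\Delta/r^2)^p\le1+1/L$. The two inequalities then prove the claim at level $h+1$.

It follows that the truncated $\gamma$ and $\dot\gamma$ have squared $z$-norm at most $2R$. Hence $\|\Phi(x)\|_z^2\le R^{O(L)}$. By (4), cutting at a suitable $D=O(L^2p\chi\log\Lambda)$ loses at most a further $\varepsilon\lambda/(8n)$.

**Conclusion.** The matrix $\mathbf K-G$ is PSD with trace at most $\varepsilon\lambda/4$. Thus $\mathbf K-\frac{\varepsilon\lambda}4I\preceq G\preceq\mathbf K$. This is Definition 1 with additive term $\varepsilon\lambda/4$ in its lower inequality, which is the sense in which Theorem 2 uses the word model. The factor $1/n$ there serves only to bound $s_\lambda(G)$, and here $s_\lambda(G)\le s_\lambda(\mathbf K)$ holds directly. Theorem 1 with accuracy $\varepsilon/4$ gives (1). ∎

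## Appendix C. Proof of Theorem 3

We construct a model in which $D$ is polynomial and $W$ has expectation $P$ times a polynomial. The inequalities of Definition 1 hold for every outcome of the random choices in the construction.

### C.1 Setup

**Sites and nodes.** A *site* $\xi$ is an image together with one of its pixels. All matrices in this appendix are indexed by sites, and their products, powers and functions are taken *entrywise*. The all-ones matrix is $1$, and $X_+$ is the entrywise positive part. For a function $f\ge0$ on sites, $[f]$ is the rank-one PSD matrix with entries $\sqrt{f(\xi)f(\xi')}$.

A *node* $v$ is a level $h\in\{1,\dots,L\}$ together with an offset. The root $o$ has level $L$ and offset zero. A node of level $h\ge2$ has $q^2$ children of level $h-1$, obtained by adding the filter offsets. Children are shared, so there are fewer than $N=2L^3q^2$ nodes.

Let $V_v(\xi)\le R^2$ be the variance of $K^{(h-1)}$ at the pixel of $\xi$ shifted by the offset of $v$. It is zero if that pixel is outside the image. Let $\Omega_v=\{V_v>0\}$. On $\Omega_v$, let $T_v$ be the corresponding matrix of correlations, and put $\kappa_v=\kappa(T_v)$ and $\dot\kappa_v=\dot\kappa(T_v)$.

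At level 1, $T_v$ is the Gram matrix of the normalized patches $\zeta_v(\xi)\in\mathbb R^{cq^2}$. At higher levels, summing over the children $u$ of $v$,
$$
T_v=\sum_u[\alpha_{vu}]\,\kappa_u,\qquad\alpha_{vu}=\frac{V_u}{q^2V_v},\qquad\sum_u\alpha_{vu}=1 .\tag{6}
$$
Outside $\Omega_v$, take $\zeta_v$ to be a fixed unit vector and $\alpha_{vu}=q^{-2}$. Then every $T_v$ is PSD with unit diagonal on all sites. Its entries are nonnegative at levels $h\ge2$.

The kernel before pooling is
$$
\Pi=\omega_L[V_o]\kappa_o+\dot\kappa_o\Theta_o,\qquad
\Theta_v=\omega_{h-1}[V_v]T_v+q^{-2}[\mathbf 1_{\Omega_v}]\sum_u\dot\kappa_u\Theta_u .\tag{7}
$$
The matrix $\mathbf K$ is obtained by averaging $\Pi$ over pixels on both sides. This preserves the PSD order and maps $I$ to $I/P$.

**Parameters.** Let $\ell=\lceil C_0L\log\Lambda\rceil$, where $C_0$ is a large constant chosen last. No other constant depends on $C_0$. Define
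$$
\begin{gathered}
b=cq^2\ell^3,\qquad n_1=\ell(L^{16}+b^2),\qquad B=\ell LNn_1,\qquad\varepsilon_1=\frac\varepsilon{N\ell^2},\\
k_0=N^2\ell,\qquad\tau_*=\Big(\frac{\varepsilon_1}{B\ell}\Big)^8,\qquad n_2=\lceil2k_0/\tau_*\rceil,\qquad J=n_2^2,\qquad j_{\max}=\lceil e^\ell\rceil .
\end{gathered}
$$
*Polynomial* means bounded by a fixed power of $\ell qc/\varepsilon$. A quantity is *negligible* if it is at most $(\Lambda\ell)^{O(L)}e^{-\Omega(\ell)}$. We write $\eta$ for negligible quantities, which may change from line to line but are uniform in all exponents below. The dataset size enters only through $\Lambda$, so until the last paragraph we reuse $n$ for exponents.

We write
$$X\approx_\gamma Y\quad\text{if}\quad e^{-\gamma}Y-\eta I\preceq X\preceq e^\gamma Y+\eta I .$$

**Two elementary facts.** First, by the Schur product theorem, $\pm X\preceq X'$ and $\pm Y\preceq Y'$ imply $\pm XY\preceq X'Y'$. So we may multiply relations by PSD matrices and add them, and the term $\eta I$ stays negligible when the diagonals of the multipliers have bounded sum.

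Second, a symmetric matrix with negligible entries lies between $\pm\eta I$. In particular, consider a sum of Gram matrices with bounded total diagonal. By Cauchy–Schwarz, we may delete at each site vectors of negligible total squared norm.

### C.2 Changing a large exponent

Put $\partial_nX=n(1-X)X^{n-1}=n(X^{n-1}-X^n)$ and $\partial_0X=0$. For $t\in[0,1]$ we have $0\le\partial_nt\le1$.

**Lemma 2.** *Let $d\le cq^2$.*

*(a) If $\Psi$ has entries $\frac12\|\zeta(\xi)-\zeta(\xi')\|^2$ for points $\zeta(\xi)\in\mathbb R^d$, then $\pm\Psi^je^{-\Psi}\preceq b^j(e^{-\Psi}+\eta I)$ for $j\le\ell$.*

*(b) If $A$ is a Gram matrix of unit vectors in $\mathbb R^d$ and $k\ge n_1/8$, then*
$$A_+^k\approx_{Cb/\sqrt k}e^{-k(1-A)},\qquad\pm\partial_kA_+\preceq Cb\,(A_+^k+\eta I).$$

*Proof.* (a) For standard normal $g\in\mathbb R^d$, let $F_g$ be the PSD matrix with entries $\cos\langle g,\zeta(\xi)-\zeta(\xi')\rangle$. Then
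$$e^{-\Psi}=\mathbb EF_g,\qquad\Psi e^{-\Psi}=\tfrac12\mathbb E(d-\|g\|^2)F_g .$$
The event $\|g\|^2>C(d+\ell)$ contributes negligibly, so $\pm\Psi e^{-\Psi}\preceq(b/\ell)(e^{-\Psi}+\eta I)$. Apply this to $\Psi/\ell$ and use
$$\Psi^je^{-\Psi}=\ell^j\big((\Psi/\ell)e^{-\Psi/\ell}\big)^j\big(e^{-\Psi/\ell}\big)^{\ell-j}.$$

(b) The matrix $\Psi=k(1-A)$ has the form in (a). The functions $(1-w/k)^ke^w$ and $(1-w/k)^{k-1}e^w$ are bounded by $2e$ on the complex disc $|w|\le\sqrt k$. Their Taylor coefficients $f_j$ and $f'_j$ are therefore at most $2ek^{-j/2}$ in modulus, and $f_0=1$. Up to negligible entrywise error,
$$A_+^k=\sum_{j<\ell}f_j\Psi^je^{-\Psi},\qquad\partial_kA_+=\sum_{j<\ell}f'_j\Psi^{j+1}e^{-\Psi}.$$
Indeed, at an entry $w\le\sqrt k/2$ of $\Psi$ the remainder is $O(2^{-\ell})$. At a larger entry, both sides are $O(\ell we^{-w/2})$. Now apply (a) and sum the geometric series in $b/\sqrt k$. ∎

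The next lemma carries $\partial_n$ through one ReLU. It loses only a factor $1+1/L$, which keeps the dependence on depth polynomial.

**Lemma 3.** *Write $\kappa(t)^n=\sum_j\rho_n(j)t^j$. For $n\ge n_1$ there are $g_{n,j}\in[0,1+1/L]$, equal to zero for $j<n/2$, such that*
$$\Big|\,n(1-\kappa(t))\kappa(t)^{n-1}-\sum_jg_{n,j}\,\rho_n(j)\,\partial_jt\,\Big|\le\eta\qquad(0\le t\le1).$$

*Proof.* Let $\mu(t)=(1-\kappa(t))/(1-t)=\sum_i\big(\sum_{j>i}a_j\big)t^i$, so that $\mu(1)=1$. Write $F\le^*G$ if $F\le G+E$ coefficientwise, where $E$ has nonnegative coefficients of total mass $e^{-\Omega(\sqrt n)}$. We first show
$$\mu\kappa^{n-1}\le^*(1+1/L)\,\dot\kappa\kappa^{n-1}.\tag{8}$$

Let $\varsigma=(1+t)/2$. By (3), $\kappa=\frac2\pi\varsigma+(1-\frac2\pi)\tilde\kappa$ for a probability generating function $\tilde\kappa$. Thus $\kappa^{n-1}$ is a binomial mixture of the series $\varsigma^k\tilde\kappa^{n-1-k}$, and $k\ge n/2$ outside mass $e^{-\Omega(n)}$. It suffices to prove (8) with $\varsigma^k$ in place of $\kappa^{n-1}$, for $n/2\le k\le n$.

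Let $i_0$ be an even integer of order $n^{1/8}$. Within distance $2n^{3/4}$ of $k/2$, consecutive coefficients of $\varsigma^k$ have ratio $1\pm O(n^{-1/4})$. The mass beyond distance $n^{3/4}$ is $e^{-\Omega(\sqrt n)}$. So for $0\le i\le i_0$ and some $\gamma=O(n^{-1/8})$,
$$t^i\varsigma^k\le^*(1+\gamma)\varsigma^k,\qquad\varsigma^k\le^*(1+\gamma)t^i\varsigma^k .$$

Split $\mu$ and $\dot\kappa$ into low parts, of degree at most $i_0$, and high parts. Since $\mu_{\rm lo}(1)\le1$ and $\dot\kappa_{\rm lo}(1)=1-O(i_0^{-1/2})$,
$$\mu_{\rm lo}\varsigma^k\le^*(1+O(n^{-1/16}))\,\dot\kappa_{\rm lo}\varsigma^k .$$
For odd $i\to\infty$, the asymptotics of $a_j$ show that the coefficients of $t^i$ and $t^{i+1}$ in $\mu$ add up to $2/3+o(1)$ times the coefficient of $t^i$ in $\dot\kappa$. Hence $\mu_{\rm hi}\varsigma^k\le^*(1+\gamma)\dot\kappa_{\rm hi}\varsigma^k$. Since $n\ge\ell L^{16}$, this proves (8).

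We have $n\dot\kappa\kappa^{n-1}=\sum_jj\rho_n(j)t^{j-1}$. By (8), $n\mu\kappa^{n-1}$ equals $\sum_jg_{n,j}\,j\rho_n(j)t^{j-1}$ up to negligible mass, for some $g_{n,j}\in[0,1+1/L]$. Multiply by $1-t$. Finally, $\rho_n$ is the law of a sum of $n$ i.i.d. nonnegative variables of mean one. The terms with $j<n/2$ therefore have mass $e^{-\Omega(n)}$ and can be dropped. ∎

Let $p_n(y)=e^{-y}y^n/n!$. For a function $y\ge0$ on sites, define the Poisson mixture
$$
\mathcal E_y(X)=\sum_n[p_n(y)]X^n,\quad\text{with entries}\quad\exp\Big(-\tfrac{y(\xi)+y(\xi')}2+\sqrt{y(\xi)y(\xi')}\,X_{\xi\xi'}\Big).
$$
For constants $\theta,\theta'\ge0$ we have $\mathcal E_{\theta y}(X)\mathcal E_{\theta'y}(X)=\mathcal E_{(\theta+\theta')y}(X)$.

**Lemma 4 (Stability).** *Let $v$ be any node.*

*(a) Let $X=\kappa_v$ or $X=(T_v)_+$. If $n,n'\ge2B$ and $\gamma=B|\log(n/n')|\le1$, then $X^n\approx_{C\gamma}X^{n'}$.*

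*(b) If $0\le\tau\le1/B$ and $y\ge0$, then $\mathcal E_{(1-\tau)y}(\kappa_v)\approx_{CB\tau}\mathcal E_y(\kappa_v)$.*

*Proof.* We treat all nodes of a level together. For exponents $\mathbf n=(n_v)$ and weights $g_v\in[0,1]$ on level $h$, put
$$X^{\mathbf n}=\prod_vX_v^{n_v},\qquad\partial_{\mathbf n,g}X=\sum_vg_v\,(\partial_{n_v}X_v)\prod_{v'\ne v}X_{v'}^{n_{v'}} .$$
We prove the following two statements by induction on $h$.

- $(\mathrm I_h)$: $\pm\partial_{\mathbf n,g}\kappa\preceq B_h\kappa^{\mathbf n}+\eta I$ for all $\mathbf n$ and $g$.
- $(\mathrm{II}_h)$, for $h\ge2$: $\pm\partial_{\mathbf n,g}T\preceq B'_hT^{\mathbf n}+\eta I$, provided $g_v=0$ whenever $n_v<n_1/2$.

Write $\kappa=a_0+(1-a_0)\kappa^\circ$, where $a_0=1/\pi$ and $\kappa^\circ$ is a probability generating function. Then $\kappa_v^{n-1}\preceq\pi\kappa_v^n$. So at every node,
$$\pm\partial_n\kappa_v\preceq\pi n\,\kappa_v^n .\tag{9}$$

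*Level 1.* Let $n\ge n_1$. Since $0\le\kappa\le1/\pi$ on $[-1,0]$, replacing $T_v$ by $(T_v)_+$ changes $\kappa_v^n$ and $\partial_n\kappa_v$ negligibly. Lemmas 3 and 2(b) then give $\pm\partial_n\kappa_v\preceq Cb\,\kappa_v^n+\eta I$. Use (9) for $n<n_1$ and sum over the nodes. This gives $(\mathrm I_1)$ with $B_1=\pi Nn_1$.

*From $(\mathrm I_{h-1})$ to $(\mathrm{II}_h)$.* The matrix $A_v=\sum_u[\alpha_{vu}]$ is a Gram matrix of nonnegative unit vectors in $\mathbb R^{q^2}$. Split each factor $1-T_v$ in $\partial_{\mathbf n,g}T$ as
$$1-T_v=(1-A_v)+\sum_u[\alpha_{vu}](1-\kappa_u).$$

For the second part, expand all powers of (6) by the multinomial theorem. The result is a sum over arrays $(n_{vu})$ with $\sum_un_{vu}=n_v$. The coefficients are PSD matrices whose diagonals sum to one. The term of an array is $\partial_{\mathbf n',g'}\kappa$ on level $h-1$, where
$$n'_u=\sum_vn_{vu},\qquad g'_u=\frac{\sum_vg_vn_{vu}}{n'_u}\in[0,1],$$
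and $g'_u=0$ if $n'_u=0$. The same sum with terms $\kappa^{\mathbf n'}$ equals $T^{\mathbf n}$. So this part lies between $\pm(B_{h-1}T^{\mathbf n}+\eta I)$.

For the first part, write $T_v=a_0A_v+(1-a_0)T^\circ$, with $T^\circ$ PSD of unit diagonal. For $k\sim\mathrm{Bin}(n,a_0)$,
$$n(1-A_v)T_v^{n-1}=\pi\,\mathbb E\,(\partial_kA_v)(T^\circ)^{n-k},\qquad T_v^n=\mathbb E\,A_v^k(T^\circ)^{n-k}.$$
If $n\ge n_1/2$, then $k\ge n_1/8$ outside negligible probability, and Lemma 2(b) applies. Thus $B'_h=B_{h-1}+CNb$ works.

*From $(\mathrm{II}_h)$ to $(\mathrm I_h)$.* Use (9) for the terms with $n_v<n_1$. By Lemma 3, the other terms sum to $\mathbb E\,\partial_{\mathbf j,g'}T$ up to negligible error. Here the $j_v\sim\rho_{n_v}$ are independent, $g'_v=g_vg_{n_v,j_v}$ if $n_v\ge n_1$, and $g_v'=0$ otherwise. Since $\mathbb ET^{\mathbf j}=\kappa^{\mathbf n}$, we may take $B_h=(1+1/L)B'_h+\pi Nn_1$.

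These recursions give $B_h,B'_h\le CLNn_1\le B$.

To prove (a), take a single node, using Lemma 2(b) for $(T_v)_+$ at level 1. For $j\ge2B$,
$$(1-B/j)(X^j+\eta I)\preceq X^{j-1}+\eta I\preceq(1+B/j)(X^j+\eta I).$$
Chaining these inequalities gives (a).

To prove (b), let $\Psi$ have entries $\frac\theta2(\sqrt{y(\xi)}-\sqrt{y(\xi')})^2$. Then
$$-\theta\frac d{d\theta}\mathcal E_{\theta y}(\kappa_v)=\Psi\,\mathcal E_{\theta y}(\kappa_v)+\sum_n[p_n(\theta y)]\,\partial_n\kappa_v .$$
We have $\mathcal E_{\theta y}(\kappa_v)=e^{-a_0\Psi}\,\mathcal E_{(1-a_0)\theta y}(\kappa^\circ(T_v))$, so Lemma 2(a) bounds the first term. Statement $(\mathrm I_h)$ bounds the second. The derivative therefore lies between $\pm CB(\mathcal E_{\theta y}(\kappa_v)+\eta I)$. Apply Grönwall's inequality to each quadratic form. ∎

### C.3 Linearizing one node

**Lemma 5.** *Let $u$ be a node, let $0\le y\le j_{\max}$, and let $\tau\in[\tau_*,2\tau_*]$. Then*
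$$\mathcal E_y(\kappa_u)\approx_{C\varepsilon_1}\mathrm{Few}+\mathcal E_y(T_u)\cdot\mathrm{Many},$$
*where, with $d_i=(2^ik_0/\tau)^{3/4}$,*
$$
\mathrm{Few}=\sum_{n\le n_2}[f_n]\,\kappa_u^n,\qquad
\mathrm{Many}=\sum_{i\ge0}\sum_{n=k_0}^{4k_0}[f_{i,n}]\sum_{\nu\le\ell}\frac1{\nu!}\Big([y]\sum_{d_i<j\le j_{\max}}a_jT_u^j\Big)^\nu .
$$
*The $f_n$ and $f_{i,n}$ are explicit nonnegative functions of $y$ and $\tau$ with total sum at most one. They also satisfy:*

1. *$f_n=0$ where $\tau y>k_0(1+1/N)$, and $f_{i,n}=0$ where $\tau y<k_0(1-1/N)$.*
2. *At each site, $f_{i,n}\ne0$ for at most five values of $i$. For those values, $y\sum_{j>d_i}a_j\le C\varepsilon_1$.*

*Proof.* **An exact decomposition.** Let $\tau_i=2^{-i}\tau$ and
$$F_\theta=\sum_{n<k_0}[p_n(\theta y)]\,\kappa_u^n\;\mathcal E_{(1-\theta)y}(\kappa_u).$$
As $\theta\to0$, $F_\theta$ tends to $\mathcal E_y(\kappa_u)$. Write this limit as $F_\tau+\sum_i(F_{\tau_{i+1}}-F_{\tau_i})$ and multiply out the Poisson weights. This gives
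$$
\mathcal E_y(\kappa_u)=\sum_n[f_n]\,\kappa_u^n+\sum_{i\ge0}\sum_{n\ge k_0}[f_{i,n}]\,\kappa_u^n\,\mathcal E_{(1-\tau_i)y}(\kappa_u),\tag{10}
$$
where
$$f_n=\Pr[\mathrm{Bin}(n,\tau)<k_0]\,p_n(y),\qquad f_{i,n}=\Pr[\mathrm{Bin}(n,\tfrac12)<k_0]\,p_n(\tau_iy).$$

Consider the time of the $k_0$-th arrival in a Poisson process of rate $y$. It exceeds $\tau$ with probability $\sum_nf_n$. It lies in $(\tau_{i+1},\tau_i]$ with probability $\sum_nf_{i,n}$. By Chernoff bounds, we lose negligible total mass at each site by setting the following to zero:

- $f_n$, when $n>n_2$ or $\tau y>k_0(1+1/N)$;
- $f_{i,n}$, when $n>4k_0$, or $\tau y<k_0(1-1/N)$, or $\tau_iy\notin[k_0/2,8k_0]$.

This gives property 1 and the first half of property 2.

**One term of the second sum.** Fix $i$ and put $\theta=k_0/\tau_i\ge1/\tau_*$, so that $d_i=\theta^{3/4}$. We may restrict to sites with $\theta/2\le y\le8\theta$. There, the terms of $\mathcal E_y$ with exponent $n'\notin[\theta/4,16\theta]$ are negligible. For $n\le4k_0$, parts (b) and (a) of Lemma 4 give
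$$\kappa_u^n\,\mathcal E_{(1-\tau_i)y}(\kappa_u)\approx_{CB\tau_i}\kappa_u^n\,\mathcal E_y(\kappa_u)\approx_{CB\tau_i}\mathcal E_y(\kappa_u).$$

Split $\kappa=\kappa_{\rm lo}+\kappa_{\rm hi}$ at degree $d_i$. Then
$$\mathcal E_y(\kappa_u)=\mathcal E_y(\kappa_{\rm lo}(T_u))\cdot\exp\big([y]\,\kappa_{\rm hi}(T_u)\big).$$
We have $y\kappa_{\rm hi}(1)=O(\theta d_i^{-3/2})=O(\theta^{-1/8})=O(\varepsilon_1)$, which completes property 2. Cutting the exponential series at $\ell$ causes negligible error. So does cutting $\kappa_{\rm hi}$ at degree $j_{\max}$, because $yj_{\max}^{-3/2}\le j_{\max}^{-1/2}$.

It remains to show that $\mathcal E_y(\kappa_{\rm lo}(T_u))\approx_{C\varepsilon_1}\mathcal E_y(T_u)$. At entries where $T_u\le0$, both sides are $e^{-\Omega(\theta)}$. We may therefore replace $T_u$ by $X=(T_u)_+$ on both sides.

For $n'\in[\theta/4,16\theta]$ we have $\kappa_{\rm lo}(X)^{n'}=\kappa_{\rm lo}(1)^{n'}\,\mathbb EX^Y$, and $\kappa_{\rm lo}(1)^{n'}=e^{-O(\varepsilon_1)}$. Here $Y$ is a sum of $n'$ i.i.d. variables in $[0,d_i]$, each of mean $1-O(d_i^{-1/2})$ and variance $O(d_i^{1/2})$. By Bernstein's inequality, $|Y-n'|\le C\ell\theta^{3/4}$ outside negligible probability. Since $B\ell\theta^{-1/4}\le\varepsilon_1$, Lemma 4(a) gives $\kappa_{\rm lo}(X)^{n'}\approx_{C\varepsilon_1}X^{n'}$.

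Sum over $n'$ and substitute into (10). ∎

### C.4 Rules for high powers

The *symbols* of a node $v$ are $T_v$, $\kappa_v$, $\dot\kappa_v$ and the *high powers* $H_{v,j}=T_v^j$ for $J\le j\le j_{\max}$. We give each symbol a *rule*: a polynomial in earlier symbols, with PSD coefficients, that approximates it on $\Omega_v$. Values outside $\Omega_v$ are never needed, because a symbol of $v$ is used elsewhere only with a factor that vanishes outside $\Omega_v$.

The rule for $T_v$ is (6), or the Gram matrix itself at level 1. The rule for $\kappa_v$ is
$$\kappa_v\approx_0\sum_{j<J}a_jT_v^j+\sum_{j=J}^{j_{\max}}a_jH_{v,j}.$$
The rule for $\dot\kappa_v$ is the same with coefficients $(j+1)a_{j+1}$.

For the high powers, divide $[J,j_{\max}]$ into polynomially many bins whose endpoints have ratio at most $1+\varepsilon_1/B$. Let $\bar j$ be the first integer in the bin of $j$.

**Level 1.** Apply Lemma 2(b) to the doubled set of vectors $\pm\zeta_v(\xi)$, and chain as in Lemma 4(a). This gives $A_+^j\approx_{C\varepsilon_1}e^{-\bar j(1-A)}$ on the doubled set. Restrict the quadratic forms to vectors that are even or odd under the sign change, according to the parity of $j$. Since $t^j=t_+^j+(-1)^j(-t)_+^j$, we obtain
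$$H_{v,j}\approx_{C\varepsilon_1}e^{-\bar j(1-T_v)}+(-1)^je^{-\bar j(1+T_v)} .$$
If $\phi$ is a feature map of the Gaussian kernel, the right side has the feature map $2^{-1/2}\big(\phi(\bar j^{1/2}\zeta_v)+(-1)^j\phi(-\bar j^{1/2}\zeta_v)\big)$.

**Higher levels.** By Lemma 4(a) and Poisson concentration, $H_{v,j}\approx_{C\varepsilon_1}\mathcal E_{\bar j}(T_v)$. For a constant $\theta$ and a node $u$ of level at least 2, equation (6) gives, on $\Omega_u\cap\Omega_v$,
$$
\mathcal E_{\theta V_u/V_v}(T_u)=\prod_{u'\text{ child of }u}\mathcal E_{\theta q^{-2}V_{u'}/V_v}(\kappa_{u'}).\tag{11}
$$

Draw a threshold $\tau_u$ uniformly from $[\tau_*,2\tau_*]$ for each node, independently and once for all sites. Apply (11) to $\mathcal E_{\bar j}(T_v)$. Then visit the proper descendants $u$ of $v$ in a fixed order of decreasing level.

We maintain a sum over *patterns*. A pattern records the choice Few or Many at each visited node. When $u$ is reached, all its parents have been handled. In each term, the pending factors for $u$ merge into one factor $\mathcal E_{y_u}(\kappa_u)$. Here $y_u=\theta_uV_u/V_v$, and the constant $\theta_u\ge0$ is determined by the pattern.

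Replace this factor using Lemma 5 with threshold $\tau_u$. In the Many branch, which vanishes outside $\Omega_u$, expand $\mathcal E_{y_u}(T_u)$ by (11). If $u$ has level 1, keep that factor instead. It is then the Gaussian kernel of the points $\sqrt{y_u}\,\zeta_u$.

Call a pattern *alive* at a site if property 1 of Lemma 5 has not forced its term to vanish there. On such sites the pending intensities $y_u$ sum to at most $\bar j$, because (11) conserves their sum. So Lemma 5 applies on the sites where it is needed.

Each visit changes the whole sum by a relation $\approx_{C\varepsilon_1}$, and the diagonal of the sum stays bounded. In the final expression, read $T_u^j$ as the symbol $H_{u,j}$ whenever $j\ge J$. This is the rule for $H_{v,j}$. Its error is
$$\varepsilon_2=CN\varepsilon_1=O(\varepsilon/\ell^2).$$

**Few patterns are alive.** Fix a site and a pattern that is alive before $u$ is visited. The value of $y_u$ does not depend on $\tau_u$. Both extensions are alive only if $|\tau_uy_u/k_0-1|\le1/N$, which has probability at most $4/N$. So at every stage the expected number of alive patterns is at most $(1+4/N)^N\le e^4$.

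**Gaussian factors.** For real $t,t'$,
$$e^{-(t-t')^2/2}=\sqrt{2/\pi}\int e^{-(t-g)^2}e^{-(t'-g)^2}\,dg .$$
By Poisson summation, the Riemann sum with step $\ell^{-1/2}$ has relative error $e^{-\Omega(\ell)}$. So the vector
$$\Big(\frac2{\pi\ell}\Big)^{1/4}\sum_{g\in\ell^{-1/2}\mathbb Z,\ |g-t|\le\sqrt\ell}e^{-(t-g)^2}e_g$$
represents this kernel up to negligible error, and it has $O(\ell)$ terms. We replace every Gaussian factor on $\mathbb R^{cq^2}$ by the Gram matrix of the $\star$-product of these vectors over the coordinates.

### C.5 Degree and accumulated error

Turn the rules and (7) into a program for each site. Products become $\star$, sums become tagged sums, the constant $1$ becomes a leaf, and $[f]$ becomes multiplication by $\sqrt{f(\xi)}$. Merge the high powers that share a bin and a parity, and omit terms that vanish at the site. The resulting program can be written in polynomial expected time per site. The variances take $O(P(c+Lq^2))$ time per image.

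Every rule has polynomial degree. Each of its monomials adds at most a polynomial number $U$ of leaves to those of its symbols. Define $z$ by $z^U=1+J^{-3/2}$.

For a symbol $X$, let $X\langle a\rangle$ be the matrix obtained by evaluating the rules recursively, with the rule of every high power multiplied by $a$. The program computes vectors with Gram matrix $X\langle1\rangle$.

Let $w(X)$ be the largest diagonal entry obtained with $a=2$ and an extra factor $z^U$ in every rule. It bounds the diagonal of $X\langle a\rangle$ for $0\le a\le2$. It also bounds the squared $z$-norm of the program's vector for $X$.

**Lemma 6.** *There is an absolute constant $C_1$ such that, with $\varphi_h=C_1hJ^{-3/2}$, every node $v$ of level $h$ satisfies*
$$w(T_v),\,w(\kappa_v)\le1+\varphi_h,\qquad w(H_{v,j})\le4,\qquad w(\dot\kappa_v)\le5 .$$

*Proof.* We use induction on $h$. The rule for $T_v$ gives $w(T_v)\le1+\varphi$, where $\varphi=\varphi_{h-1}+2J^{-3/2}$. Since $J\varphi_L\le1$, every power $T_u^j$ with $j<J$ contributes at most $4$.

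Consider one visited node in the rule for $H_{v,j}$. Its Few factor contributes at most $(\sum f_n)(1+\varphi_L)^{n_2}$. Its Many factor, together with a possible Gaussian factor, contributes at most $(\sum f_{i,n})(1+\eta)e^{4C\varepsilon_1}$. The two add up to at most $1+O(1/(N\ell))$. Summing over patterns, starting from the last visited node, gives
$$w(H_{v,j})\le2z^U\big(1+O(1/(N\ell))\big)^N\le4 .$$
At level 1 the bound is $2z^U(1+\eta)\le4$.

For $j<J$ we have $(1+\varphi)^j\le1+j\varphi+j^2\varphi^2$. Also $\sum_ja_j=\sum_jja_j=1$, $\sum_{j<J}j^2a_j=O(\sqrt J)$ and $\sum_{j\ge J}a_j=O(J^{-3/2})$. Hence
$$w(\kappa_v)\le z^U\big(1+\varphi+O(\varphi^2\sqrt J)+O(J^{-3/2})\big).$$
Since $\varphi^2\sqrt J\le J^{-3/2}$, this is at most $1+\varphi_h$ for a suitable $C_1$. Finally, the coefficients of $\dot\kappa$ sum to one, so $w(\dot\kappa_v)\le4z^U\le5$. ∎

**Proof of Theorem 3.** By (7) and Lemma 6, $w(\Pi)\le C^LR^2$.

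Rules are monotone in the PSD order on PSD arguments. Adding $\eta I$ to the arguments of a rule changes only its diagonal. The change is at most a polynomial times $\eta$, because the rule has polynomial degree and is bounded at the diagonal values in Lemma 6. For (7) there is a further factor $C^LR^2$. There are $O(L)$ rounds of substitution, so induction gives
$$\Pi\langle e^{-\varepsilon_2}\rangle-\eta I\preceq\Pi\preceq\Pi\langle e^{\varepsilon_2}\rangle+\eta I .$$

Write $\Pi\langle a\rangle=\sum_ia^i\Pi_i$ with PSD matrices $\Pi_i$. For $a\le e^{\varepsilon_2}$, the terms with $i>\ell$ have total diagonal at most $(e^{\varepsilon_2}/2)^\ell w(\Pi)$, which is negligible. Therefore
$$\Pi\approx_{\ell\varepsilon_2}\Pi\langle1\rangle,\qquad\ell\varepsilon_2=O(\varepsilon/\ell).$$

Let $\Phi(x)$ be the average, over the pixels of $x$, of the program vectors for $\Pi$. Its program is written in expected time $P$ times a polynomial, and $\|\Phi(x)\|_z^2\le w(\Pi)$. By (4), cutting at the polynomial degree $D=\lceil\ell/\log z\rceil$ causes negligible error. So the Gram matrix $G$ of the truncated vectors satisfies $G\approx_{O(\varepsilon/\ell)}\mathbf K$.

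Now let $n$ again denote the number of images. Choose $C_0$ so large that the multiplicative error is at most $\varepsilon/4$ and $\eta\le\varepsilon\lambda/(4n)$. Then $\Phi$ is a model of $\mathbf K$. Since $\log D=O(\log\Lambda)$, Theorem 1 gives the stated dimension, probability and expected time. ∎
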